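# DIMENSION-FREE ROBUSTNESS MARGINS FOR MULTIMODAL GENERATIVE POLICIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A generative robot policy maps a context with millions of coordinates to a distribution over actions. We ask how insensitive to context perturbations it can be while still fitting its demonstrations. Suppose the demonstrated action distributions are $L$-Lipschitz in the context for the Wasserstein-2 distance. Suppose also that each is within $\varepsilon$ of a distribution on $k$ points of the unit ball, where the points and their weights may change with the context. We construct a policy that fits them to accuracy $O(\varepsilon)$ and is $O(L\sqrt{\log(k/\varepsilon)})$-Lipschitz at every context and in every direction. The constant is independent of the context dimension, the action dimension and the number of demonstrated contexts. Because the action space may be infinite-dimensional, the result also covers mixtures of $k$ flow-matching samplers whose components can be matched under shared noise. Some loss is unavoidable: at accuracy $1/k$, there are demonstrations that force a factor of order $(\log k/\log\log k)^{1/4}$ on every policy. At this accuracy the worst-case price of multimodality is therefore a power of $\log k$.

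## 1 INTRODUCTION

Vision-language-action (VLA) policies with flow-matching heads turn a context $c$ into a distribution over action chunks. Anonymous (2027) bound the Wasserstein-2 shift of this distribution under one specified perturbation of $c$, and convert the bound into a probability of retaining typical behavior. In their experiments, perturbations of equal size cause very different shifts. Estimates that ignore the direction are much looser, and the context has more than five million coordinates. Sensitive directions might be a defect of the trained network, or they might be forced on any model of multimodal behavior in high dimension. This leads to our question: *if the demonstrations vary smoothly with the context, is there a policy that fits them and is robust in every direction?*

For deterministic policies the answer is classical. By the theorem of Kirszbraun (1934), $L$-Lipschitz data have an $L$-Lipschitz extension in any dimension. One might apply this theorem to the sampler, viewed as a square-integrable function of its noise. That approach already fails with two modes. The modes can trade places as the context travels around a loop, and then no assignment of noise to modes is continuous. Averaging nearby demonstrations fails as well, because transferring mass $t$ between separated modes costs order $\sqrt t$ in $W_2$.

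In this paper, we prove a Kirszbraun-type theorem for generative policies. If each demonstrated distribution is approximated to accuracy $\varepsilon$ by $k$ points of the unit ball, then the Lipschitz constant need only grow by a factor $O(\sqrt{\log(k/\varepsilon)})$, at fitting error $O(\varepsilon)$. The policy is built from a regularized Wasserstein barycenter of the demonstrations. It keeps some probability on the routes between modes, so that mass can flow along them at finite speed. The regularizer is an entropy weighted by route length. Its curvature dominates the cost of this flow, while its size depends only on $\log(k/\varepsilon)$.

We make three contributions. First, we prove the dimension-free bound (Section 4.2). Second, we derive versions for exact interpolation and for mixtures of flow-matching samplers, with a retention guarantee over a whole ball of perturbations (Section 4.3). Third, we show that a power of $\log k$ is necessary, and that shared-noise certificates cannot in general attain our bound (Section 5). The results identify margins that are attainable. They do not certify a given trained network.

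## 2 RELATED WORK

**Stability of generative samplers.** The bound of Anonymous (2027) couples the clean and perturbed samplers through their initial noise. Chewi et al. (2026) show that the probability-flow map is Lipschitz in its target up to a logarithm, provided one target is sufficiently regular. For optimal transport maps from log-concave sources to arbitrary bounded targets, the sharp modulus in dimension at least two is $W_2^{1/3}$ (Wang & Wang, 2026). We work with the action distributions directly and do not require a stable map from noise to actions.

**Lipschitz extension.** Dimension-free extension from Hilbert space is known for 2-uniformly convex Banach targets (Ball, 1992) and for nonpositively curved targets (see Mendel & Naor, 2013). It was recently proved for $L_1$ (Naor, 2026). For maps from $\mathbb R^m$ into general Banach spaces, the worst-case loss lies between the orders $m^{1/4}$ (Mendel & Naor, 2013) and $m^{1/2}$ (Lee & Naor, 2005). Wasserstein space over $\mathbb R^3$ is nonnegatively curved and contains nearly isometric copies of the square root of every finite metric (Andoni et al., 2018), so these theorems do not apply to it.

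The closest earlier result is Almgren's extension theorem for maps whose values are $k$ equally weighted atoms (Goblet, 2006; De Lellis & Spadaro, 2011, Theorem 1.7). Its constant depends on both $m$ and $k$, and its extension again has $k$ atoms. We allow arbitrary weights in the data and arbitrary distributions in the extension. Lavenant (2019) studies harmonic extension into Wasserstein space.

**Ingredients of the construction.** We draw on Wasserstein barycenters (Agueh & Carlier, 2011), their entropic regularization (Cuturi & Doucet, 2014), and the discrete transport metric of Maas (2011), in which mass acts as conductance. We also use random projection (Johnson & Lindenstrauss, 1984) and routing through a hierarchy of nets (Chan et al., 2005). Our stability argument follows the monotonicity principle of Minty (1962).

## 3 PRELIMINARIES

**Policies and demonstrations.** Actions lie in a separable Hilbert space $\mathcal H$, for example $\mathbb R^d$. Write $\mathcal P_2(\mathcal H)$ for the distributions with finite second moment. A *policy* is a map $F:\mathbb R^m\to\mathcal P_2(\mathcal H)$. The demonstrations are contexts $c_1,\dots,c_n\in\mathbb R^m$ with action distributions $P_1,\dots,P_n\in\mathcal P_2(\mathcal H)$. The notation $A\lesssim B$ means $A\le CB$ for an absolute constant $C$.

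**Standard tools.** We use the joint convexity of $W_2^2$ under mixtures, and the following facts.

- A Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant (Kirszbraun, 1934).
- If $\Pi$ has $q$ rows and independent $N(0,1/q)$ entries, then for each fixed $x$ we have $\frac12|x|\le|\Pi x|\le2|x|$ with probability at least $1-2e^{-q/C}$.
- A continuous concave-convex function on a product of finite-dimensional compact convex sets has a saddle point (Sion, 1958).

**Bounding $W_2$ by test functions.** Let $Q,Q'$ be compactly supported distributions on $\mathbb R^d$. Then

$$\Big|\int\varphi\,d(Q-Q')\Big|\le B\,\|\nabla\varphi\|_{L^2(Q+Q')}\ \text{ for all smooth }\varphi\quad\Longrightarrow\quad W_2(Q,Q')\le2\sqrt2\,B. \tag{1}$$

This is a variant of an inequality of Peyre (2018). By the Riesz theorem, $Q-Q'=\operatorname{div}(v\,(Q+Q'))$ for a field $v$ of norm at most $B$ in $L^2(Q+Q')$. The curve $(1-t)Q+tQ'$ dominates $\min(t,1-t)(Q+Q')$, so it solves the continuity equation with velocity of norm at most $B/\sqrt{\min(t,1-t)}$. The time integral of this norm bounds $W_2$ (Ambrosio et al., 2008, Theorem 8.3.1).

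## 4 A DIMENSION-FREE ROBUSTNESS BOUND

Fix $L>0$, an integer $k\ge1$ and $0<\varepsilon\le1/2$. We assume:

- **(A1)** $W_2(P_i,P_l)\le L|c_i-c_l|+\varepsilon$ for all $i,l$.
- **(A2)** Each $P_i$ is within $W_2$-distance $\varepsilon$ of a distribution supported on at most $k$ points of the unit ball.

The $k$ points may be entirely different for different $i$, and their weights are unrestricted.

For the construction, rescale the contexts so that $L=1$, and replace each $P_i$ by its $k$-point approximation. All atoms now lie in a finite-dimensional subspace, which we identify with $\mathbb R^d$, and $W_2(P_i,P_l)\le|c_i-c_l|+3\varepsilon$. Set $\ell=\log(k/\varepsilon)$.

### 4.1 Encoding and Routing the Actions

The union of the supports can be arbitrarily complicated, but any two demonstrations involve only $2k$ points. A random projection to dimension $O(\ell)$ is therefore faithful for each pair with high probability.

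**Lemma 1 (Encoding)** *There are $q\lesssim\ell$ and a list of $O(\varepsilon^{-2}\log 2n)$ encodings, each consisting of*

- *an $\varepsilon$-separated set $Z_0\subset\mathbb R^q$ with at most $nk$ points and diameter at most $4$,*
- *distributions $\hat P_1,\dots,\hat P_n$ on $Z_0$, each with at most $k$ atoms,*
- *$2$-Lipschitz decoders $D_1,\dots,D_n$ from $\mathbb R^q$ to the unit ball of $\mathbb R^d$,*

*with the following properties. Writing $\operatorname{Av}$ for the average over the list, for all $i,l$,*

$$\operatorname{Av}\Big[W_2^2(\hat P_i,\hat P_l)+\int|D_i-D_l|^2d\hat P_l\Big]\lesssim|c_i-c_l|^2+\varepsilon^2,\qquad \operatorname{Av}W_2^2\big((D_i)_\#\hat P_i,P_i\big)\lesssim\varepsilon^2. \tag{2}$$

A proof is given in Appendix A.1.1. The objects below are defined separately for each encoding, and we suppress its index.

**Routes.** Put $s_j=2^j\varepsilon$, and let $Z_j$ be a maximal $s_j$-separated subset of $Z_0$. For $x\in Z_0$, fix a nearest point $x^{(j)}\in Z_j$, so that $|x-x^{(j)}|\le s_j$. The *level* of a pair $(x,z)\in Z_0^2$ is the least $j\ge0$ with $|x-z|\le s_j$. Its *route* is

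$$x=x^{(0)}\to x^{(1)}\to\dots\to x^{(j)}\to z^{(j)}\to\dots\to z^{(1)}\to z^{(0)}=z.$$

Number the $2j+1$ steps by $h=-j,\dots,j$. An *edge* $e=(j,h,u_e,v_e)$ records the level, the position and the two endpoints of a step. Then $|u_e-v_e|\le3s_j2^{-|h|}$, and both endpoints are within $2s_j$ of $x$ and of $z$. Define

$$w_e=s_j^2\,2^{-|h|},\qquad p_e=\frac{2^{-|h|}}{\sum_{|h'|\le j}2^{-|h'|}}\ge\frac{2^{-|h|}}3.$$

Along a route, the $p_e$ sum to one and the $w_e$ sum to a number in $[s_j^2,3s_j^2]$.

For a distribution $J$ on $Z_0^2$, the *load* $f_e(J)\in[0,1]$ is the probability that the route of $(x,z)\sim J$ uses $e$. Loads are linear in $J$. Define

$$\operatorname{cost}(J)=\sum_ew_ef_e(J),\qquad S(J)=\sum_ew_ef_e(J)\log\frac1{f_e(J)}\ge0.$$

Since $s_j\le2|x-z|+\varepsilon$, we have

$$\operatorname{cost}(J)\lesssim\int|x-z|^2dJ+\varepsilon^2. \tag{3}$$

**Lemma 2 (Entropy of the loads)** *There is $\beta\in(0,1]$ with $1/\beta\lesssim\ell$ such that*

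$$\beta S(J)\le\tfrac14\operatorname{cost}(J)+\varepsilon^2$$

*whenever one of the two marginals of $J$ has at most $k$ atoms.*

A proof is given in Appendix A.1.2. Steps near the ends of a route carry more information, but their weights decay geometrically.

### 4.2 Constructing the Policy

We define the policy through a zero-sum game. The maximizing player chooses a probability vector $\lambda$ on the demonstrations, common to all encodings. In each encoding, the minimizing player chooses a distribution $\nu$ on $Z_0$ and, for every $i$, a coupling $J_i$ of $\hat P_i$ with $\nu$. Denote all of the minimizer's choices by $\mathbf J$. Both strategy sets are compact and convex. Write

$$J_\lambda=\sum_i\lambda_iJ_i,\qquad D_\lambda=\sum_i\lambda_iD_i,\qquad c_\lambda=\sum_i\lambda_ic_i,$$

$$M_e(\lambda)=\frac{D_\lambda(v_e)-D_\lambda(u_e)}{6s_j2^{-|h|}},\qquad V(\lambda,\nu)=\sum_i\lambda_i\int|D_i-D_\lambda|^2d\nu.$$

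Note that $|M_e(\lambda)|\le1$. Define the energy

$$\mathcal E(\lambda,\mathbf J)=\operatorname{Av}\Big[\operatorname{cost}(J_\lambda)+V(\lambda,\nu)+\beta\Big(S(J_\lambda)-2\sum_i\lambda_iS(J_i)-\frac14\sum_ew_ef_e(J_\lambda)|M_e(\lambda)|^2\Big)\Big].$$

The first two terms measure disagreement among the selected demonstrations. The three terms multiplied by $\beta$ stabilize the mass on the edges, the flow through them, and their decoded positions, in that order.

Applying Lemma 2 to each $J_i$ gives

$$\mathcal E(\lambda,\mathbf J)\ge\operatorname{Av}\big[\tfrac14\operatorname{cost}(J_\lambda)+V(\lambda,\nu)\big]-2\varepsilon^2. \tag{4}$$

For an upper bound, let $\mathbf J^{(l)}$ be the strategy with $\nu=\hat P_l$ and with $W_2$-optimal couplings $J_i$. Now Lemma 2 applies to $J_\lambda$, and $V(\lambda,\nu)\le\sum_i\lambda_i\int|D_i-D_l|^2d\hat P_l$. By (2) and (3), there is an absolute constant $C_1\ge1$ with

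$$\mathcal E(\lambda,\mathbf J^{(l)})\le C_1\Big(\sum_i\lambda_i|c_i-c_l|^2+\varepsilon^2\Big). \tag{5}$$

Set $\Lambda=3C_1$. The payoff at context $c$ is

$$\Phi_c(\lambda,\mathbf J)=\mathcal E(\lambda,\mathbf J)-\Lambda\Big(\sum_i\lambda_i|c_i-c|^2+|c_\lambda-c|^2\Big)-\varepsilon^2|\lambda|^2.$$

For $a,b\ge0$, let $\chi(a,b)=(a-b)^2/(a+b)$, with $\chi(0,0)=0$.

**Lemma 3 (Stability of the saddle point)** *The payoff is concave in $\lambda$ and convex in $\mathbf J$. Let $(\lambda,\mathbf J)$ and $(\lambda',\mathbf J')$ be saddle points at $c$ and $c'$. Put $f_e=f_e(J_\lambda)$ and $f'_e=f_e(J'_{\lambda'})$. Then*

$$\operatorname{Av}\sum_ew_e\Big[\chi(f_e,f_e')+\sum_i\lambda_i\,\chi\big(f_e(J_i),f_e(J_i')\big)+f_e\,|M_e(\lambda)-M_e(\lambda')|^2\Big]\lesssim\ell\,|c-c'|^2, \tag{6}$$

$$\operatorname{Av}\int|D_\lambda-D_{\lambda'}|^2d\nu+\varepsilon^2|\lambda-\lambda'|^2\lesssim|c-c'|^2. \tag{7}$$

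A proof is given in Appendix A.1.3.

For each $c$, choose a saddle point $(\lambda,\mathbf J)$ and set

$$F(c)=\operatorname{Av}\,\mathcal M(J_\lambda,D_\lambda),\qquad \mathcal M(J,D)=\sum_ep_ef_e(J)\operatorname{Unif}[D(u_e),D(v_e)]. \tag{8}$$

To sample an action, draw an encoding, a pair $(x,z)\sim J_\lambda$, and an edge $e$ of its route with probability $p_e$. Then output a uniform point on the decoded edge. The number of variables in the game is polynomial in $n$, $k$ and $1/\varepsilon$.

**Theorem 1 (Dimension-free robust interpolation)** *There is an absolute constant $C$ with the following property. Under (A1) and (A2), there is a policy $F$ with actions in the unit ball such that, for all $c,c'\in\mathbb R^m$ and all $l$,*

$$W_2\big(F(c),F(c')\big)\le CL\sqrt{\log(k/\varepsilon)}\;|c-c'|, \tag{9}$$

$$W_2\big(F(c),P_l\big)\le C\big(L|c-c_l|+\varepsilon\big). \tag{10}$$

*In particular, $F$ fits every demonstration to accuracy $C\varepsilon$.*

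A proof is given in Appendix A.1.4.

The theorem applies to continuous distributions. Suppose each $P_i$ is supported on a subset of the unit ball that can be covered by $(3/\varepsilon)^r$ balls of radius $\varepsilon$, with $r\ge1$. Then the loss in (9) is $O(\sqrt{r\log(1/\varepsilon)})$, even if the subsets differ from one context to another. For arbitrary distributions on the unit ball of $\mathbb R^d$, one can take $r=d$.

### 4.3 From Atoms to Flow Mixtures and Action Retention

**Exact interpolation.** The fitting error can be removed when the contexts are separated.

**Corollary 1 (Exact fit)** *Assume (A1), (A2) and $|c_i-c_l|\ge\varepsilon/L$ for $i\ne l$. Then there is a policy with $F(c_i)=P_i$ for all $i$ that satisfies (9) with a larger absolute constant.*

**Mixtures of samplers.** Since Theorem 1 does not involve the action dimension, an atom can be an entire sampler. Let $\gamma$ be the law of the initial noise, and take $\mathcal H=L^2(\gamma;\mathbb R^d)$. The distance between two samplers in this space is their root-mean-square displacement under shared noise.

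**Corollary 2 (Mixtures of $k$ flows)** *Let $P_i=\sum_{a=1}^k\omega_{ia}(g_{ia})_\#\gamma$, where $\omega_i$ is a probability vector and $\|g_{ia}\|_{L^2(\gamma)}\le1$. Suppose that for all $i,l$ there is a coupling $\pi$ of $\omega_i$ and $\omega_l$ with*

$$\sum_{a,b}\pi_{ab}\,\|g_{ia}-g_{lb}\|_{L^2(\gamma)}^2\le L^2|c_i-c_l|^2.$$

*Then for each $0<\varepsilon\le1/2$ there is a policy $F:\mathbb R^m\to\mathcal P_2(\mathbb R^d)$ satisfying (9) and (10).*

Both corollaries are proved in Appendix A.1.5. For $k=1$, the hypothesis of Corollary 2 is a shared-noise bound of the kind established by Anonymous (2027). For $k>1$, components may split, merge and be permuted. The couplings for different pairs $(i,l)$ need not be consistent with one another.

**Retention over a ball.** Let $A$ be a measurable action region, and let $A_\rho$ be the set of actions at distance at least $\rho$ from its complement. Apply Markov's inequality to an optimal coupling in (9). For every context $c$ and every perturbation $\Delta c$, this gives

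$$F(c+\Delta c)(A)\ \ge\ F(c)(A_\rho)-\frac{C^2L^2\log(k/\varepsilon)\,|\Delta c|^2}{\rho^2}.$$

This is the retention bound of Anonymous (2027, Theorem 2) with one choice of multiplier, now with a transport budget valid in all directions. The subtracted term is at most $\delta$ throughout the ball of radius $\rho\sqrt\delta/(CL\sqrt{\log(k/\varepsilon)})$.

## 5 LOWER BOUNDS

**A logarithmic price is necessary.** No architecture removes the loss in Theorem 1.

**Theorem 2 (Unavoidable sensitivity)** *For every sufficiently large $k$, there are dimensions $m,d$, a number $L>0$, and demonstrations with at most $k$ atoms each in the unit ball of $\mathbb R^d$, with the following properties. They satisfy $W_2(P_i,P_l)\le L|c_i-c_l|$. Every policy with $W_2(F(c_i),P_i)\le1/k$ for all $i$ has*

$$\operatorname{Lip}(F)\gtrsim L\Big(\frac{\log k}{\log\log k}\Big)^{1/4}.$$

A proof is given in Appendix A.1.6. It uses the chains of atoms introduced by Andoni et al. (2018), indexed by a Euclidean net as in the lower bound of Mendel & Naor (2013). Theorem 1 with $\varepsilon=1/(Ck)$ attains the same accuracy with loss $O(\sqrt{\log k})$. The optimal worst-case loss at accuracy $1/k$ is therefore $(\log k)^{\Theta(1)}$.

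**Shared noise cannot certify the attainable margin.** The following is a quantitative form of the classical two-valued square-root example (De Lellis & Spadaro, 2011, Section 1.1).

**Proposition 1 (Cost of a single noise assignment)** *For each $n\ge3$, there are $n$ demonstrations with $m=d=k=2$, actions in the unit ball, and $W_2(P_i,P_l)\le|c_i-c_l|$, with the following property. If a sampler $G(z,c)$, with $z\sim\gamma$, fits each of them to $W_2$-accuracy $1/(4\sqrt n)$, then for some $i\neq l$,*

$$\|G(\cdot,c_i)-G(\cdot,c_l)\|_{L^2(\gamma)}\ge\frac{\sqrt n}{4\pi}\,|c_i-c_l|.$$

A proof is given in Appendix A.1.7. Any certificate that dominates the shared-noise displacement, including the tube bound of Anonymous (2027), must therefore lose order $1/\varepsilon$ at accuracy $\varepsilon$ on some two-mode data. Theorem 1 loses at most order $\sqrt{\log(1/\varepsilon)}$ on such data.

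## 6 CONCLUSION AND FUTURE WORK

A large context dimension does not by itself force a generative policy to have highly sensitive directions. Lipschitz demonstrations with bounded actions can be fitted with a loss that depends only on the accuracy and on the number of modes at each context, and only logarithmically on both.

We have not determined the exact power of $\log k$, which lies between $1/4$ and $1/2$. We also do not know whether $\varepsilon$ can be removed from (9). It remains to find out whether training a network can approach these margins, and what they imply in closed loop.

## AI USE STATEMENT

The results and text were produced by an AI system. The proofs have not been machine-checked, and the paper reports no experiments.

## REFERENCES

M. Agueh and G. Carlier. Barycenters in the Wasserstein space. *SIAM J. Math. Anal.*, 43, 2011.

L. Ambrosio, N. Gigli, and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2nd edition, 2008.

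A. Andoni, A. Naor, and O. Neiman. Snowflake universality of Wasserstein spaces. *Ann. Sci. Éc. Norm. Supér.*, 51, 2018.

Anonymous. Robustness margins for local visual perturbations in vision-language-action policies with flow matching, 2027. arXiv:2612.47505.

K. Ball. Markov chains, Riesz transforms and Lipschitz maps. *Geom. Funct. Anal.*, 2, 1992.

T-H. H. Chan, A. Gupta, B. Maggs, and S. Zhou. On hierarchical routing in doubling metrics. In *SODA*, 2005.

S. Chewi, K. Eichinger, and A.-A. Pooladian. Near-Lipschitz stability of the Kim–Milman flow map, 2026. arXiv:2606.23383.

M. Cuturi and A. Doucet. Fast computation of Wasserstein barycenters. In *ICML*, 2014.

C. De Lellis and E. Spadaro. $Q$-valued functions revisited. *Mem. Amer. Math. Soc.*, 211, 2011.

J. Goblet. Lipschitz extension of multiple Banach-valued functions in the sense of Almgren, 2006. arXiv:math/0609606.

W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.*, 26, 1984.

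M. D. Kirszbraun. Über die zusammenziehende und Lipschitzsche Transformationen. *Fund. Math.*, 22, 1934.

H. Lavenant. Harmonic mappings valued in the Wasserstein space. *J. Funct. Anal.*, 277, 2019.

J. R. Lee and A. Naor. Extending Lipschitz functions via random metric partitions. *Invent. Math.*, 160, 2005.

J. Maas. Gradient flows of the entropy for finite Markov chains. *J. Funct. Anal.*, 261, 2011.

M. Mendel and A. Naor. Spectral calculus and Lipschitz extension for barycentric metric spaces. *Anal. Geom. Metr. Spaces*, 1, 2013.

G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*, 29, 1962.

A. Naor. De-Höldering factorization, 2026. arXiv:2609.07564.

R. Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM Control Optim. Calc. Var.*, 24, 2018.

M. Sion. On general minimax theorems. *Pacific J. Math.*, 8, 1958.

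S. Wang and X. Wang. One-third Hölder stability of optimal transport maps from log-concave sources, 2026. arXiv:2611.05534.

## A APPENDIX

### A.1 Proofs

#### A.1.1 Proof of Lemma 1

Let $\Pi$ be a $q\times d$ Gaussian matrix as in Section 3. Call $\Pi$ *faithful* for $(i,l)$ if it preserves all distances in $\operatorname{supp}P_i\cup\operatorname{supp}P_l\cup\{0\}$ within a factor of two. By a union bound, we can take $q\lesssim\ell$ so that, for each pair, this fails with probability at most $\varepsilon^2$.

Apply $\Pi$ to all atoms and project the images onto the ball of radius $2$. Let $Z_0$ be a maximal $\varepsilon$-separated subset of the resulting points. For an atom $x$, let $\hat x\in Z_0$ be nearest to its projected image, and let $\hat P_i$ be the law of $\hat x$ under $P_i$.

If $\Pi$ is faithful for $(i,i)$, the map $\Pi x\mapsto x$, for $x\in\operatorname{supp}P_i$, is $2$-Lipschitz. Extend it by Kirszbraun's theorem and project onto the unit ball to obtain $D_i$. Otherwise set $D_i=0$.

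Suppose $\Pi$ is faithful for $(i,l)$, and let $x$ and $y$ be atoms of $P_i$ and $P_l$. Then $|\hat x-\Pi x|\le\varepsilon$ and $|\hat y-\Pi y|\le\varepsilon$. Hence

$$|\hat x-\hat y|\le2|x-y|+2\varepsilon,\qquad |D_i(\hat x)-x|\le2\varepsilon,\qquad |D_i(\hat y)-D_l(\hat y)|\le5|x-y|+4\varepsilon.$$

Integrating against an optimal coupling of $P_i$ and $P_l$ gives the bounds in (2) for this encoding. For an unfaithful encoding, both quantities in (2) are at most $20$.

Take $O(\varepsilon^{-2}\log2n)$ independent copies of $\Pi$. By Chernoff's inequality and a union bound, with positive probability the fraction of unfaithful copies is at most $2\varepsilon^2$ for every pair. Such a list satisfies (2). ∎

#### A.1.2 Proof of Lemma 2

Fix $(j,h)$, and consider the edges of this type with positive load. Both endpoints of such an edge lie within $2s_j$ of one of the $k$ atoms. Each endpoint also lies in a prescribed $s_j2^{-|h|}$-separated set. By a volume comparison, the number of these edges is at most

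$$N_h=k\,(5\cdot2^{|h|})^{2q}.$$

Their loads sum to $\mu_j$, the $J$-probability of level $j$. Apply the inequality $f\log(1/f)\le f\log(1/\tau)+\tau$ with $\tau=\varepsilon^2/N_h$. Since $\log(1/\tau)\lesssim\ell(1+|h|)$,

$$S(J)\lesssim\sum_j\sum_hs_j^2\,2^{-|h|}\big(\ell(1+|h|)\mu_j+\varepsilon^2\big)\lesssim\ell\sum_js_j^2\mu_j+\varepsilon^2\sum_js_j^2.$$

Only levels with $s_j<8$ occur, so $\sum_js_j^2\lesssim1$. Also $\sum_js_j^2\mu_j\le\operatorname{cost}(J)$. Since $\ell\ge\log2$, the lemma holds with $\beta$ a small absolute multiple of $1/\ell$. ∎

#### A.1.3 Proof of Lemma 3

**Convexity in $\mathbf J$.** We have

$$S(J_\lambda)-\sum_i\lambda_iS(J_i)=\sum_ew_e\sum_{i:\lambda_i>0}\lambda_if_e(J_i)\log\frac{f_e(J_i)}{f_e(J_\lambda)},$$

which is convex in $\mathbf J$ by the joint convexity of relative entropy. The only other nonlinear term is the second copy of $-\sum_i\lambda_iS(J_i)$. Along the segment from $a$ to $b$, parametrized by $[0,1]$, the function $f\log f$ has second derivative at least $\chi(a,b)$. Thus $\Phi_c(\lambda,\cdot)$ is convex. Since it is minimized at $\mathbf J$,

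$$\Phi_c(\lambda,\mathbf J')-\Phi_c(\lambda,\mathbf J)\ge\frac\beta2\operatorname{Av}\sum_ew_e\sum_i\lambda_i\,\chi\big(f_e(J_i),f_e(J_i')\big). \tag{11}$$

**Concavity in $\lambda$.** Fix $\mathbf J$ and move along $\lambda_t=(1-t)\lambda+t\lambda'$. For each edge, $f=f_e(J_{\lambda_t})$ and $M=M_e(\lambda_t)$ are affine in $t$, and $|M|\le1$. Unless $f$ vanishes identically, on $(0,1)$ we have

$$\frac{d^2}{dt^2}\Big(f\log f+\frac14f|M|^2\Big)=\frac{\dot f^2}f+\dot f\langle M,\dot M\rangle+\frac12f|\dot M|^2\ \ge\ \frac{\dot f^2}{3f}+\frac18f|\dot M|^2.$$

Here we used $|\dot f||\dot M|\le\frac23\dot f^2/f+\frac38f|\dot M|^2$. Up to affine terms, the rest of $-\Phi_c$ is

$$\operatorname{Av}\int|D_\lambda|^2d\nu+\Lambda|c_\lambda|^2+\varepsilon^2|\lambda|^2.$$

So $\Phi_c$ is concave in $\lambda$. It is also continuous, and saddle points exist.

A continuous convex function $g$ on $[0,1]$ that is smooth on $(0,1)$ and minimized at $0$ satisfies $g(1)-g(0)\ge\int_0^1(1-t)g''(t)\,dt$. Therefore

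$$\begin{aligned}\Phi_c(\lambda,\mathbf J)-\Phi_c(\lambda',\mathbf J)\ge{}&\frac\beta{24}\operatorname{Av}\sum_ew_e\Big[\chi\big(f_e,f_e(J_{\lambda'})\big)+f_e|M_e(\lambda)-M_e(\lambda')|^2\Big]\\&+\operatorname{Av}\int|D_\lambda-D_{\lambda'}|^2d\nu+\varepsilon^2|\lambda-\lambda'|^2+\Lambda|c_\lambda-c_{\lambda'}|^2.\end{aligned} \tag{12}$$

**Comparing the two contexts.** Add (11), (12) and their counterparts with primed and unprimed variables exchanged. The payoff depends on $c$ only through $4\Lambda\langle c,c_\lambda\rangle-2\Lambda|c|^2$. The four left sides therefore sum to

$$4\Lambda\langle c-c',c_\lambda-c_{\lambda'}\rangle\le2\Lambda|c-c'|^2+2\Lambda|c_\lambda-c_{\lambda'}|^2.$$

The last term cancels against the two copies of $\Lambda|c_\lambda-c_{\lambda'}|^2$ on the right. The remaining terms on the right are nonnegative and sum to at most $2\Lambda|c-c'|^2$. Since $1/\beta\lesssim\ell$, this proves (7) and bounds the last two terms in (6).

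For the first term, note that $(\sqrt a-\sqrt b)^2\le\chi(a,b)\le2(\sqrt a-\sqrt b)^2$ and that $\chi$ is jointly convex. Hence

$$\chi(f_e,f_e')\le4\,\chi\big(f_e,f_e(J_{\lambda'})\big)+4\sum_i\lambda_i'\,\chi\big(f_e(J_i),f_e(J_i')\big).$$

These two terms are controlled by (12) and by the primed counterpart of (11). ∎

#### A.1.4 Proof of Theorem 1

We use the normalization of Section 4 and the policy (8). Undoing the normalization restores the factors $L$ and adds at most $\varepsilon$ to the fitting error.

**Accuracy.** Fix $c$ and $l$. Put $r^2=|c-c_l|^2+\varepsilon^2$ and $\sigma^2=\sum_i\lambda_i|c_i-c|^2$. Let $\delta_l$ be the weight vector concentrated on $l$. The saddle inequalities, together with (4) and (5), give

$$-3\varepsilon^2-2\Lambda|c-c_l|^2\le\Phi_c(\delta_l,\mathbf J)\le\Phi_c(\lambda,\mathbf J^{(l)})\le C_1(2\sigma^2+2r^2)-3C_1\sigma^2.$$

Thus $\sigma\lesssim r$, and so $\sum_i\lambda_i|c_i-c_l|^2\lesssim r^2$. Since $\mathcal E(\lambda,\mathbf J)\le\mathcal E(\lambda,\mathbf J^{(l)})$, a second use of (4) and (5) gives

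$$\operatorname{Av}\big[\operatorname{cost}(J_\lambda)+V(\lambda,\nu)\big]\lesssim r^2. \tag{13}$$

Sample $Y\sim F(c)$ by drawing an encoding, an index $i\sim\lambda$, a pair $(x,z)\sim J_i$, and a point on its decoded route as in (8). If the pair has level $j$, then

$$|Y-D_i(x)|\le|Y-D_\lambda(z)|+|D_\lambda(z)-D_i(z)|+|D_i(z)-D_i(x)|\le6s_j+|D_\lambda(z)-D_i(z)|.$$

Given the encoding and $i$, the point $z$ has law $\nu$. So (13) yields $\mathbb E|Y-D_i(x)|^2\lesssim r^2$. By (2) and convexity, the law of $D_i(x)$ is within $O(\varepsilon)$ of $\sum_i\lambda_iP_i$. Finally,

$$W_2^2\Big(\sum_i\lambda_iP_i,\,P_l\Big)\le\sum_i\lambda_i\big(|c_i-c_l|+3\varepsilon\big)^2\lesssim r^2.$$

This proves (10).

**Reduction to nearby contexts.** By subdividing segments, it suffices to prove (9) when $|c-c'|$ is below a fixed positive threshold. By (7), we can choose the threshold so that $\sum_i\min(\lambda_i,\lambda_i')\ge\frac12$. In each encoding we pass from $\mathcal M(J_\lambda,D_\lambda)$ to $\mathcal M(J_\lambda,D_{\lambda'})$, and then to $\mathcal M(J'_{\lambda'},D_{\lambda'})$.

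**Changing the decoder.** Couple the first two laws by using the same route, edge and position on the edge. Put $\Delta=D_\lambda-D_{\lambda'}$. On a route of level $j$ ending at $z$, the two samples differ by at most

$$|\Delta(z)|+\sum_{e\in\text{route}}6s_j2^{-|h|}\,|M_e(\lambda)-M_e(\lambda')|.$$

By Cauchy–Schwarz and $\sum_h2^{-|h|}\le3$,

$$W_2^2\big(\mathcal M(J_\lambda,D_\lambda),\mathcal M(J_\lambda,D_{\lambda'})\big)\lesssim\int|\Delta|^2d\nu+\sum_ew_ef_e|M_e(\lambda)-M_e(\lambda')|^2. \tag{14}$$

**Changing the loads.** Put $D=D_{\lambda'}$, $Q=\mathcal M(J_\lambda,D)$ and $Q'=\mathcal M(J'_{\lambda'},D)$. Let $U_e$ denote averaging over the segment $[D(u_e),D(v_e)]$, and let $\rho_e$ be the length of this segment. Then $\rho_e\le6s_j2^{-|h|}$, so $\rho_e^2/p_e\le108\,w_e$.

Let $b_e$ be the sum of the probabilities $p_{e'}$ over the earlier steps of a route containing $e$. It depends only on $(j,h)$, and $p_e+b_e\le1$. For smooth $\varphi$, define

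$$\nabla_e\varphi=\varphi(D(v_e))-\varphi(D(u_e)),\qquad T_e\varphi=p_e\big(U_e\varphi-\varphi(D(v_e))\big)-b_e\nabla_e\varphi.$$

Both are at most $\rho_eU_e|\nabla\varphi|$ in absolute value. Telescoping along a route ending at $z$ gives $\sum_ep_eU_e\varphi=\varphi(D(z))+\sum_eT_e\varphi$. Hence

$$\int\varphi\,d(Q-Q')=\int\varphi\circ D\,d(\nu-\nu')+\sum_e(f_e-f'_e)\,T_e\varphi.$$

For every $i$, the couplings $J_i$ and $J_i'$ have the same first marginal. Telescoping again,

$$\int\varphi\circ D\,d(\nu-\nu')=\sum_e\big(f_e(J_i)-f_e(J_i')\big)\nabla_e\varphi.$$

Average this identity with probability weights $\kappa_i$ proportional to $\min(\lambda_i,\lambda_i')$, so that $\kappa_i\le2\min(\lambda_i,\lambda_i')$. By Cauchy–Schwarz, the resulting flux $\theta_e=\sum_i\kappa_i(f_e(J_i)-f_e(J_i'))$ satisfies

$$\theta_e^2\le4\,(f_e+f_e')\sum_i\lambda_i\,\chi\big(f_e(J_i),f_e(J'_i)\big).$$

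In particular, edges with $f_e+f_e'=0$ contribute nothing, and we omit them. Since $Q+Q'=\sum_ep_e(f_e+f_e')U_e$, one more application of Cauchy–Schwarz gives

$$\Big|\int\varphi\,d(Q-Q')\Big|^2\le\sum_e\frac{\rho_e^2\,\big(|\theta_e|+|f_e-f_e'|\big)^2}{p_e\,(f_e+f'_e)}\cdot\int|\nabla\varphi|^2d(Q+Q').$$

By (1),

$$W_2^2(Q,Q')\lesssim\sum_ew_e\Big[\chi(f_e,f_e')+\sum_i\lambda_i\,\chi\big(f_e(J_i),f_e(J_i')\big)\Big]. \tag{15}$$

Combine (14) and (15), and average over the encodings using the convexity of $W_2^2$. Lemma 3 then gives $W_2^2(F(c),F(c'))\lesssim\ell\,|c-c'|^2$, which is (9). ∎

#### A.1.5 Proofs of Corollaries 1 and 2

For Corollary 1, let $\delta=\varepsilon/L$ and take $F$ from Theorem 1. Define $\vartheta:\mathbb R^m\to\mathbb R^m$ to be the identity outside the disjoint balls $B(c_i,\delta/4)$. Inside each ball, let it act radially by $r\mapsto2(r-\delta/8)_+$. This map is $2$-Lipschitz and collapses $B(c_i,\delta/8)$ to $c_i$.

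Use the policy $F\circ\vartheta$ outside these smaller balls. Inside $B(c_i,\delta/8)$, use the point at time $8|c-c_i|/\delta$ on a fixed $W_2$-geodesic from $P_i$ to $F(c_i)$. This piece is $8CL$-Lipschitz by (10). The pieces agree on the bounding spheres, so the resulting policy satisfies (9) with a larger constant.

For Corollary 2, apply Theorem 1 in $\mathcal H=L^2(\gamma;\mathbb R^d)$ to the distributions $\sum_a\omega_{ia}\delta_{g_{ia}}$. Map each $\Xi\in\mathcal P_2(\mathcal H)$ to the law of $g(z)$, where $g\sim\Xi$ and $z\sim\gamma$ are independent. Using the same $z$ on both sides of a coupling shows that this map is $1$-Lipschitz for $W_2$. It sends the data to the $P_i$, so it preserves (9) and (10). ∎

#### A.1.6 Proof of Theorem 2

**The demonstrations.** Let $m=\lfloor\alpha\log k/\log\log k\rfloor$, where $\alpha>0$ is a small absolute constant. Put $R=\sqrt m$ and $N=600\lceil R\rceil$. The contexts form a maximal $1$-separated subset $\mathcal C$ of the ball $B_R\subset\mathbb R^m$, so $|\mathcal C|\le(3R)^m$.

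Join distinct $a,b\in\mathcal C$ when $|a-b|\le3$. Rounding equally spaced points of a segment to $\mathcal C$ shows that any distinct $a,b$ are connected by a path with at most $\lceil|a-b|\rceil\le2|a-b|$ edges.

The action space is $\mathbb R^{\mathcal C}$, with standard basis $(\mathbf e_a)$. For each joined pair, call $[\mathbf e_a,\mathbf e_b]$ a *wire* and divide it into $N$ equal parts. Let $X$ be the set of all division points, including the endpoints, and put $k_0=|X|+1$. For small $\alpha$ and large $k$, we have $N\le k_0\le k$. Define

$$P_a=\frac1{k_0}\Big(\delta_{\mathbf e_a}+\sum_{x\in X}\delta_x\Big),\qquad L=\frac2{\sqrt{Nk_0}}\ge\frac1k.$$

To transport $P_a$ to $P_b$, shift each atom along a shortest path from $a$ to $b$ by one place. Each wire costs $2/(Nk_0)$. Hence $W_2^2(P_a,P_b)\le L^2|a-b|\le L^2|a-b|^2$.

**A test function.** We construct a smooth, compactly supported $\Psi:\mathbb R^{\mathcal C}\to\mathbb R^m$ with

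$$\Psi(\mathbf e_a)=a,\qquad\|\nabla\Psi(y)\|_F\lesssim N\operatorname{dist}(y,X). \tag{16}$$

Choose a smooth nondecreasing function $\psi$ with $\psi=0$ on $(-\infty,1/3]$, $\psi(1-t)=1-\psi(t)$ and $\psi'\lesssim1$. Require also that $\psi$ be constant within distance $1/(4N)$ of each multiple of $1/N$.

Let $U$ be the open $1/100$-neighborhood of the wires. For $y\in U$, let $y_a\ge y_b$ be its two largest coordinates, and set

$$\Psi_0(y)=a+\psi\Big(\frac{1+y_b-y_a}2\Big)(b-a).$$

If $y_a-y_b>1/3$, then $\Psi_0=a$ near $y$. Otherwise $y_a,y_b>0.15$, so $[\mathbf e_a,\mathbf e_b]$ is the only wire within $1/100$ of $y$. In that case the pair $\{a,b\}$ is locally constant, and the formula is symmetric in $a$ and $b$. Thus $\Psi_0$ is smooth on $U$, with $|\Psi_0|\le R$ and $\|\nabla\Psi_0\|_F\lesssim1$. Its gradient vanishes within distance $1/(4N)$ of $X$.

Let $\Psi=\zeta\Psi_0$. Here $\zeta$ is a smooth cutoff supported in $U$, equal to one within $1/400$ of the wires, and satisfying $|\nabla\zeta|\lesssim1$. Then $\|\nabla\Psi\|_F$ is zero within $1/(4N)$ of $X$, is $O(1)$ within $1/400$ of $X$, and is $O(R)$ everywhere. Since $R\le N$, this gives (16).

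**The divergence argument.** Suppose $F$ is $KL$-Lipschitz with $K\ge1$, and fits the data to accuracy $1/k$. Define the Lipschitz map

$$g(c)=k_0\int\Psi\,dF(c)-\sum_{x\in X}\Psi(x).$$

For $c\in B_R$, choose $a\in\mathcal C$ with $|c-a|\le1$. Then $W_2(F(c),P_a)\le2KL$. By (16), $|\Psi(y)-\Psi(x)|\lesssim N|y-x|^2$ for all $x\in X$. Since $k_0NL^2=4$, we obtain

$$|g(c)-c|\lesssim K^2,\qquad\Big(\int\|\nabla\Psi\|_F^2\,dF(c)\Big)^{1/2}\lesssim NKL. \tag{17}$$

A Taylor expansion along an optimal coupling of $F(c)$ and $F(c')$, with $c'\to c$, shows that almost everywhere

$$|\partial_rg_r(c)|\le k_0KL\,\|\nabla\Psi_r\|_{L^2(F(c))},\qquad r=1,\dots,m.$$

Summing over $r$, and using Cauchy–Schwarz and (17), gives $\operatorname{div}g\lesssim\sqrt m\,K^2$ almost everywhere on $B_R$.

If $|g(c)-c|>R/2$ at some point of $B_R$, then (17) gives $K^2\gtrsim\sqrt m$. Otherwise $\langle g(c),c\rangle\ge R^2/2$ on the boundary sphere. The divergence theorem then shows that the mean of $\operatorname{div}g$ over $B_R$ is at least $m/2$, and again $K^2\gtrsim\sqrt m$.

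Thus $\max\{1,\operatorname{Lip}(F)/L\}\gtrsim m^{1/4}$, which proves the theorem for large $k$. ∎

#### A.1.7 Proof of Proposition 1

Identify $\mathbb R^2$ with $\mathbb C$, and let $\omega=e^{\pi\sqrt{-1}/n}$. Take $c_l=\omega^{2l}$ and $P_l=\frac12(\delta_{\omega^l}+\delta_{-\omega^l})$, with indices modulo $n$. Contexts at angle $t\le\pi$ are at distance $2\sin(t/2)$, and their distributions are at distance $2\sin(t/4)$. The data are therefore $1$-Lipschitz.

Let $Y_l(z)$ be an atom of $P_l$ nearest to $G(z,c_l)$. Then $\|G(\cdot,c_l)-Y_l\|_{L^2(\gamma)}\le1/(4\sqrt n)$. Write $Y_l=\xi_l\omega^l$ for $l=0,\dots,n$, with $\xi_l=\pm1$. Since $Y_n=Y_0$ and $\omega^n=-1$, we have $\xi_n=-\xi_0$.

So for every $z$, some two consecutive signs differ, and there $|Y_l-Y_{l+1}|=|1+\omega|\ge1$. Hence $\|Y_l-Y_{l+1}\|_{L^2(\gamma)}\ge1/\sqrt n$ for some $l$. For this $l$,

$$\|G(\cdot,c_l)-G(\cdot,c_{l+1})\|_{L^2(\gamma)}\ge\frac1{2\sqrt n}\ge\frac{\sqrt n}{4\pi}\,|c_l-c_{l+1}|,$$

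because $|c_l-c_{l+1}|\le2\pi/n$. ∎
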